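# The Logarithmic Price of Adaptive Term-by-Term Density Estimation on the Circle by Redundant Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimators on the circle that transform each empirical coefficient in a redundant system separately. The transformations are fixed in advance and have total size polynomial in the sample size $n$, and the elements of the system have resolution at most $n^{1-\varepsilon}$. Suppose that such an estimator beats the rate $n^{-2r/(2r+1)}$ by a power of $n$ at the uniform density, as it must in order to adapt to any smoothness above $r$. If it is built on Mexican needlets of fixed order, we prove that its maximal $L^2$-risk over a Besov ball of smoothness $r$ is at least of order $(\log n/n)^{2r/(2r+1)}$, whatever the oversampling. For general systems, we prove that a risk $(u/n)^{2r/(2r+1)}$, with $1\le u\le c\log n$, requires at least $n^{c/u}(n/u)^{1/(2r+1)}$ terms. A construction with tight frames shows that this is sharp, up to constants in the risk and in the exponent, when the integrability index of the ball is at least $2$.

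*AMS Subject Classification - primary: 62G07; secondary: 62G20, 42C15, 62H11.*

## 1 Introduction

Let $X_1,\dots,X_n$ be independent directions on the unit circle $\mathbb S^1$, with unknown density $F$. Thresholding their empirical wavelet coefficients one at a time adapts to the smoothness of $F$, at the price of a power of $\log n$ in the mean integrated squared error. We ask whether this price can be lowered by replacing the basis with a very redundant system, and thresholding with some other term-by-term rule.

### 1.1 Overview

Over Besov balls with smoothness $r$ and integrability index $m\ge 1$, where $r>1/m$, the minimax $L^2$-risk has order $n^{-2r/(2r+1)}$. Thresholding attains it up to logarithms, with wavelets [9] and with needlets [1]. The logarithms can be avoided by pooling information across coefficients, for instance by block thresholding on suitable classes [2, 13], or by aggregation with data-dependent weights [5].

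The closest earlier result is due to Cai [3]; see also [4, Section 3.1]. In the Gaussian sequence model, that is, for an orthonormal basis, he proved that rules acting on each coordinate separately must pay a logarithmic factor to adapt to two smoothness levels. Thresholding in redundant systems is widely used [6], and the choice of its threshold is studied in [14]. We know of no counterpart of Cai's theorem for such systems.

### 1.2 Motivations and comparisons with orthonormal bases

Durastanti [10] thresholds the coefficients of Mexican needlets, the nearly tight frames of Geller and Mayeli [12]. To control the lack of tightness, he oversamples each level by a factor of order at least $n^{2/3}$. He states the risk bound $C\log n\,(\log n/n)^{2r/(2r+1)}$. A subsequent remark asserts a lower bound of order $(\log n/n)^{2r/(2r+1)}$, without proof, by analogy with [1]. No minimax argument can give this lower bound, since the minimax rate has no logarithm.

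The argument for bases does not apply either. In a redundant system the risk is not a sum of univariate risks, and the errors of different terms can cancel. Redundancy even permits some pooling: the identity $4y_1y_2=(y_1+y_2)^2-(y_1-y_2)^2$ turns a product of two coefficients into a term-by-term expression.

### 1.3 Statement of the main results

We consider all estimators of the form
$$\widehat F=\sum_{q=1}^N G_q(\widehat\beta_q),\qquad \widehat\beta_q=\frac1n\sum_{i=1}^n\psi_q(X_i),\tag{1}$$
where the $G_q:\mathbb R\to L^2(\mathbb S^1)$ are deterministic Borel maps. The lower bounds assume Conditions 1 and 2 of Section 3: polynomial total size, resolution at most $n^{1-\varepsilon}$, and a polynomial gain at the uniform density.

* **Theorem 1.** For Mexican needlets of fixed order, and for other uniformly localized systems, the maximal risk is at least $c(\log n/n)^{2r/(2r+1)}$. There is no restriction on $N$. The truncated needlets of [10] are covered when $r>1/2$. The bound is attained when $\max(1/m,1/2)<r<2s$, where $s$ is the order of the needlets (Proposition 1).
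* **Theorem 2.** For general systems, replacing $\log n$ by $u\in[1,c\log n]$ in this rate requires $N\ge n^{c/u}(n/u)^{1/(2r+1)}$.
* **Theorem 3.** For $m\ge2$, a tight frame of redundancy $O(n^{1/u})$ achieves this replacement, with $O(n^{1/u}(n/u)^{1/(2r+1)})$ terms.

Thus, for $m\ge2$, redundancy $n^\varepsilon$ removes the logarithm in a suitable frame, whereas under our conditions no oversampling of Mexican needlets reduces it at all.

The proof of Theorem 2 uses the classical rank bound for matrices of partial derivatives, which goes back to Sylvester's catalecticants (see [17]). We combine it with analytic continuation in the variance of a prior. A related phenomenon is that radial functions can require exponentially many ridge functions [11]. Theorem 3 imitates block thresholding by means of Radon inversion in odd dimensions [15].

### 1.4 Plan of the paper

Section 2 introduces localized systems and Besov balls. Section 3 describes the estimators and states the results, which are proved in Section 4. Section 5 contains the auxiliary lemmas.

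## 2 Localized systems on the circle

Densities, inner products and norms $\|\cdot\|_p$ refer to $\rho(d\theta)=d\theta/2\pi$, and estimators are real-valued. For vectors and tensors, $|\cdot|$ is the Euclidean norm, $|\cdot|_p$ is the $\ell^p$ (quasi-)norm, and $z\cdot\xi=\sum z_b\xi_b$. The constants $c,C>0$ may change from line to line. They, and the meaning of "large $n$", depend only on the fixed parameters.

### 2.1 Atoms and circular Mexican needlets

An *atom* is a real $C^1$ function $\psi$ with $\int\psi\,d\rho=0$ and $\|\psi\|_2=1$. Its *resolution* is $\|\psi'\|_\infty/\|\psi\|_\infty$.

Fix constants $(A_M)_{M\ge1}$. An atom is *localized* if it has a centre $x$ and a width $\delta\in(0,1]$ such that, for every $M$,
$$|\psi^{(l)}(\theta)|\le A_M\,\delta^{-l-1/2}\bigl(1+\operatorname{dist}(\theta,x)/\delta\bigr)^{-M},\qquad 0\le l\le M.\tag{2}$$
Since $1\le\|\psi\|_1\|\psi\|_\infty$, such an atom satisfies $\delta^{-1/2}\le C\|\psi\|_\infty$, and its resolution is at most $C/\delta$.

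Fix an integer $s\ge1$ and let $w_s(y)=y^se^{-y}$. The *Mexican needlet* with scale $\delta>0$ and centre $x$ is the atom proportional to
$$\sum_{k\in\mathbb Z}w_s(\delta^2k^2)\,e^{\mathrm ik(\theta-x)}.\tag{3}$$
These atoms are localized, with constants depending only on $s$. For $\delta\le1$, Poisson summation shows that (3) is the periodization of $\delta^{-1}\Psi((\theta-x)/\delta)$ for a fixed Schwartz function $\Psi$, and its norm is comparable to $\delta^{-1/2}$. For $\delta>1$, the normalized Fourier coefficients are at most $k^{2s}e^{1-k^2}$, so (2) holds with width $1$.

Restricting (3) to $|k|\le K$ and normalizing gives the *truncated* needlet with cut-off $K$. Its resolution is at most $K$.

### 2.2 Besov balls on the circle

Throughout, $r>0$, $1\le m<\infty$, $1\le t\le\infty$ and $L\ge2$. Let $\mathcal F=\mathcal F^r_{m,t}(L)$ be the set of densities with $\|F-1\|_{B^r_{m,t}}\le L$ and $F\le L$. We use the following standard facts (see [8, 18]):
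$$\|f\|_{B^r_{m,t}}\le C\|f\|_m^{1-r/l}\bigl(\|f\|_m+\|f^{(l)}\|_m\bigr)^{r/l}\qquad(l\in\mathbb N,\ l>r),\tag{4}$$
$$\sum_{|k|>x}|\langle f,e^{\mathrm ik\cdot}\rangle|^2\le Cx^{-2r}\|f\|^2_{B^r_{2,\infty}}\le Cx^{-2r}\|f\|^2_{B^r_{m,t}}\qquad(m\ge2),\tag{5}$$
$$\|(\tau\Delta)^se^{\tau\Delta}f\|_m\le C\tau^{r/2}\|f\|_{B^r_{m,t}}\qquad(r<2s,\ 0<\tau\le1).\tag{6}$$

## 3 The density estimation procedures

In (1), the atoms $\psi_q$, the maps $G_q$ and the number $N$ may all depend on $n$. The usual choice is $G_q(y)=T_q(y)\widetilde\psi_q$, with a scalar rule $T_q$ and a synthesis function $\widetilde\psi_q$. A constant term can be included in $G_1$. Write
$$\mathcal R(F)=\mathbb E_F\|\widehat F-F\|_2^2.$$

**Condition 1.** *For a fixed $a>1$, every atom has resolution at most $n^{1-1/a}$, and*
$$\sum_{q=1}^N\ \sup_{|y|\le\|\psi_q\|_\infty}\|G_q(y)\|_2\le n^a.$$

**Condition 2.** *For a fixed $\gamma\in(0,1]$, the risk at the uniform density satisfies $\mathcal R(1)\le n^{-\frac{2r}{2r+1}-\gamma}$.*

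**Remark 1.** Condition 2 holds for large $n$ if the estimator attains the rate $n^{-2r'/(2r'+1)}$, up to logarithms, on a ball of some smoothness $r'>r$. Condition 1 imposes no continuity, monotonicity or sign on the rules. Some regularity of the atoms is indispensable: one empirical coefficient of a step function with rationally independent values determines an entire histogram.

**Theorem 1.** *Assume Conditions 1 and 2. Suppose that each atom is either localized, or a truncated Mexican needlet of order $s$ with cut-off $n^{\frac1{2r+1}+\frac1a}\le K\le n$. Then, for large $n$,*
$$\sup_{F\in\mathcal F}\mathcal R(F)\ge c\Bigl(\frac{\log n}{n}\Bigr)^{\frac{2r}{2r+1}},$$
*where $c>0$ depends only on $r,m,t,L,a,\gamma,s$ and $(A_M)$.*

The cut-off $K_n=\sqrt{n/\log n}$ of [10] is admissible when $r>1/2$ and $a$ is large.

**Proposition 1.** *There is an estimator (1) built on Mexican needlets of order $s$, depending only on $n,s,L$, which for large $n$ satisfies Condition 1 and $\mathcal R(1)\le 1/n$, and has*
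$$\sup_{F\in\mathcal F}\mathcal R(F)\le C(\log n/n)^{\frac{2r}{2r+1}}\qquad\text{whenever }\max(1/m,1/2)<r<2s.$$

This is the standard thresholding argument of [9, 1], applied with a dual frame. We include it to show that Theorem 1 is sharp.

The next two results do not assume localization.

**Theorem 2.** *Assume Conditions 1 and 2. There is $c=c(r,m,t,L,a,\gamma)>0$ such that, for large $n$ and $1\le u\le c\log n$,*
$$\sup_{F\in\mathcal F}\mathcal R(F)\le\Bigl(\frac un\Bigr)^{\frac{2r}{2r+1}}\quad\Longrightarrow\quad N\ge n^{c/u}\Bigl(\frac nu\Bigr)^{\frac1{2r+1}}.$$

**Theorem 3.** *Fix $r_0>0$ and $L$. For large $n$ and every $1\le u\le\log n$ there is an estimator (1) with the following properties.*

1. *Its atoms form a union of at most $Cn^{1/u}$ orthonormal bases of one space of trigonometric polynomials, and $N\le Cn^{1/u}(n/u)^{1/(2r_0+1)}$.*
2. *It satisfies Condition 1 with $a=a(r_0)$, and $\mathcal R(1)\le1/n$.*
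3. *For all $r\ge r_0$, $m\ge2$ and $t$, it has $\sup_{F\in\mathcal F}\mathcal R(F)\le C(r,m,t,L)\,(u/n)^{\frac{2r}{2r+1}}$.*

**Remark 2.** The bound $\mathcal R(1)\le1/n$ gives Condition 2 for every $r$, so Theorems 2 and 3 match at $r=r_0$ when $m\ge2$. With $r_0=1/2$ and $u=1/\varepsilon$, we obtain the exact minimax rate for all $r>1/2$ and $m\ge2$ from $O(n^{1/2+\varepsilon})$ terms. We do not claim that Theorem 2 is sharp for $m<2$.

## 4 Proofs of the main results

### 4.1 The test densities

Fix an integer $M\ge1$ and a real $g\in C_c^\infty(0,1)$ with $\int g^2=1$ and $\int x^lg(x)\,dx=0$ for $0\le l<M$. For $1\le v\le\log n$, put
$$D=\lfloor c_1(n/v)^{1/(2r+1)}\rfloor,\qquad g_b(\theta)=\sqrt D\,g\Bigl(\frac{D\theta}{2\pi}-b\Bigr),\quad b\in\mathbb Z/D\mathbb Z.$$
The $g_b$ are orthonormal and supported on disjoint arcs $I_b$. For $\xi\in\mathbb R^D$, let
$$F_\xi=1+n^{-1/2}\sum_b\xi_bg_b,$$
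and define
$$\Xi=\Bigl\{\xi:\ |\xi|_m\le C_m\sqrt v\,D^{1/m},\quad |\xi|_\infty\le\frac{\sqrt{n/D}}{2\|g\|_\infty}\Bigr\}.$$

Choose $C_m$ large. Then $\Xi$ contains $\{\pm\sqrt v\}^D$ for large $n$. By Rosenthal's inequality and the Gaussian tail bound, its complement has probability $O(n^{-l})$, for every $l$, under both $N(0,vI)$ and $N(0,2vI)$.

By (4), $\|F_\xi-1\|_{B^r_{m,t}}\le Cn^{-1/2}D^{r+1/2-1/m}|\xi|_m$. We can therefore fix $c_1\le1$, independently of $v$, so that $F_\xi\in\mathcal F$ and $F_\xi\ge1/2$ for all $\xi\in\Xi$.

Both lower bounds examine the hypothesis
$$\sup_{F\in\mathcal F}\mathcal R(F)\le\frac{vD}{16n},\tag{7}$$
whose right side is comparable to $(v/n)^{2r/(2r+1)}$.

Put $\Omega=\lceil\log^2n\rceil$ and $h_q=\|\psi_q\|_\infty/\sqrt n$. By Condition 1, $|\psi_q|\ge\|\psi_q\|_\infty/2$ on an arc of length $n^{-1+1/a}$. Hence $\|\psi_q\|_\infty^2\le8\pi n^{1-1/a}$, and for large $n$
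$$h_q\ge n^{-1/2},\qquad \Omega^2h_q\le n^{-1/(3a)}.\tag{8}$$
For $|\omega|\le\Omega$, define
$$\chi_q(\omega)=\int e^{\mathrm i\omega\psi_q/\sqrt n}d\rho,\qquad \phi_{q,\omega}=\sqrt n\bigl(e^{\mathrm i\omega\psi_q/\sqrt n}-1\bigr),\qquad z_q(\omega)=(\langle\phi_{q,\omega},g_b\rangle)_b.$$
Since $|\phi_{q,\omega}|\le|\omega\psi_q|$, we have $|z_q(\omega)|\le|\omega|$.

Lemma 2 replaces the mean of the estimator under $F_\xi$ by a real polynomial map
$$H(\xi)=\sum_q\int_{-\Omega}^{\Omega}e_q(\omega)\Bigl(\chi_q(\omega)+\frac{z_q(\omega)\cdot\xi}{n}\Bigr)^nd\omega,\qquad \sum_q\int_{-\Omega}^\Omega|e_q|\le n^{a+2},\tag{9}$$
where $e_q(\omega)\in\mathbb C^D$ and $e_q(-\omega)=\overline{e_q(\omega)}$. Under (7), that lemma gives
$$|H(\xi)-\xi|\le\tfrac14\sqrt{vD}+1\qquad(\xi\in\Xi),\tag{10}$$
$$|\nabla^kH(0)|\le n^{-\gamma/4}\sqrt D\,(Ck)^{k/2}\qquad(k\ge1),\tag{11}$$
$$|\chi_q(\omega)|^{n-k}|\omega|^k\le(Ck)^{k/2}\qquad(1\le k\le n,\ |\omega|\le\Omega).\tag{12}$$
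Differentiating (9), we also have, for $k\le n$,
$$\nabla^kH(0)=\frac{n!}{(n-k)!\,n^k}\sum_q\int_{-\Omega}^\Omega\chi_q^{n-k}\,e_q\otimes z_q^{\otimes k}\,d\omega.\tag{13}$$

### 4.2 The lower bound for localized atoms

*Proof of Theorem 1.* We use localization to turn the $\ell^2$ bound (11) into an $\ell^1$ bound.

Choose $\vartheta\in(0,1)$ with $(a+2)\vartheta-(1-\vartheta)\gamma/4\le-\gamma/8$. Put $\sigma=2\vartheta/(1+\vartheta)$, and take $M\ge2/\sigma$ in Section 4.1. Assume (7). For $\mathbf b=(b_1,\dots,b_k)$, let
$$E_k(\mathbf b)=|\partial_{b_1}\cdots\partial_{b_k}H(0)|.$$

By Lemma 1, each atom has an index $p_q$ such that $|z_q(\omega)_b|\le C|\omega|(1+|b-p_q|)^{-M}$, where distances are taken in $\mathbb Z/D\mathbb Z$. So (9), (12) and (13) give
$$E_k(\mathbf b)\le n^{a+2}(Ck)^{k/2}\max_p\prod_{l=1}^k(1+|b_l-p|)^{-M}.$$
Raise this to the power $\sigma$, bound the maximum by the sum over the $D$ values of $p$, and sum over $\mathbf b$. Since $M\sigma\ge2$,
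$$|E_k|_\sigma\le n^{a+2}(Ck)^{k/2}D^{1/\sigma}.$$
Now $(1-\vartheta)/2+\vartheta/\sigma=1$. Hölder's inequality and (11) therefore yield
$$|E_k|_1\le|E_k|_2^{1-\vartheta}|E_k|_\sigma^{\vartheta}\le Dn^{-\gamma/8}(Ck)^{k/2}.$$

Let $\xi$ be uniform on $\{\pm\sqrt v\}^D$. The vector $\mathbb E[\xi\,\xi_{b_1}\cdots\xi_{b_k}]$ has at most one nonzero entry, which equals $v^{(k+1)/2}$, and it vanishes for $k=0$. Expanding $H$ at the origin gives
$$\mathbb E[\xi\cdot H(\xi)]\le\sqrt v\,Dn^{-\gamma/8}\sum_{k\ge1}\frac{(Ckv)^{k/2}}{k!}\le\sqrt v\,Dn^{-\gamma/8}e^{C_2v},$$
with $C_2\ge1$ independent of $v$. On the other hand, (10) gives $\mathbb E[\xi\cdot H(\xi)]\ge vD/2$.

For $v=\gamma\log n/(16C_2)$ and large $n$, these two inequalities are incompatible. Hence (7) fails for this $v$, which proves the theorem. ∎

### 4.3 The lower bound for the number of terms

*Proof of Theorem 2.* Take $M=1$ and $v=C_0u$, with $C_0\ge1$ so large that the assumed risk bound implies (7). We have $v\le\log n$ if the constant in the theorem is small.

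Lemma 3 replaces $H$ by a sum of $N$ polynomial maps, each depending on a bounded number of linear forms. This sum satisfies the hypotheses of Lemma 4 with $\epsilon=n^{-\gamma/4}$. Therefore
$$N\ge c'\,n^{c'/u}(n/u)^{1/(2r+1)}$$
for some $c'>0$. If $u\le c\log n$ and $c\le c'/2$ is small enough, then $c'n^{c'/(2u)}\ge1$. The claim follows. ∎

### 4.4 The upper bounds

In both proofs, $\lambda=\kappa\sqrt{\log n/n}$ for a large constant $\kappa$.

*Proof of Theorem 3.* Let $C_*$ be the constant of Lemma 5, and let $d$ be the largest odd integer not exceeding $1+\log n/(u\log C_*)$. Then
$$c\log n/u\le d\le1+\log n,\qquad C_*^d\le C_*n^{1/u}.$$
Take the rule $T$, the $R$ bases and the map $S$ given by that lemma.

Put $x_0=(n/u)^{1/(2r_0+1)}$. Divide the system $\sqrt2\cos\theta,\sqrt2\sin\theta,\sqrt2\cos2\theta,\dots$ into consecutive blocks of length $d$, and keep the first $\lceil x_0/d\rceil$ blocks. Identify the span of each block with $\mathbb R^d$, and place the $R$ bases in it. With the resulting atoms, set
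$$\widehat F=1+\frac\lambda R\sum_qT(\widehat\beta_q/\lambda)\,\psi_q.$$
For large $n$ there are at most $2Rx_0$ atoms. They have degree at most $2x_0$ and supremum at most $\sqrt{2d}$. The total size in Condition 1 is at most $1+2x_0(\sqrt{2d}+\lambda C_*^d)\le n^3$. This proves property 1 and Condition 1.

Let $\alpha,\widehat\alpha\in\mathbb R^d$ be the true and empirical coefficients of a block. The estimator replaces $\alpha$ by $\lambda S(\widehat\alpha/\lambda)$. A unit function in the span of the block has variance at most $L$ and supremum at most $\sqrt{2d}$. Apply Bernstein's inequality on a $1/2$-net of the unit sphere with at most $5^d$ points. For $\kappa=\kappa(L)$ and large $n$, this gives
$$\mathbb P(|\widehat\alpha-\alpha|>\lambda/2)\le n^{-4}.$$
Outside this event the error in the block is at most $7\lambda/2$, and it equals $|\alpha|$ if $|\alpha|\le\lambda/2$. It is always at most $3\lambda+2\sqrt{2d}$. Thus
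$$\mathcal R(F)\le49\sum_{\text{kept blocks}}\min(|\alpha|^2,\lambda^2)+\sum_{\text{other blocks}}|\alpha|^2+\frac1n.$$
In particular $\mathcal R(1)\le1/n$. For $F\in\mathcal F$, split the sum at the index $x=(n/u)^{1/(2r+1)}\le x_0$ and use (5):
$$\mathcal R(F)\le C\bigl((x/d+1)\lambda^2+x^{-2r}\bigr)\le C(u/n)^{\frac{2r}{2r+1}}.\qquad∎$$

*Proof of Proposition 1.* For $j\ge0$, take $N_j=N_02^j$ equispaced points $x_{jq}$. Let $\psi_{jq}$ be $N_j^{-1/2}$ times the sum (3), with $\delta=2^{-j}$ and $x=x_{jq}$. Put $f_j=w_s(-4^{-j}\Delta)f$, so that $\langle f,\psi_{jq}\rangle=N_j^{-1/2}f_j(x_{jq})$. Comparing $f_j$ with the step function of its samples gives
$$\Bigl|\Bigl(\frac1{N_j}\sum_q|f_j(x_{jq})|^m\Bigr)^{1/m}-\|f_j\|_m\Bigr|\le\frac{2\pi}{N_j}\|f_j'\|_m.\tag{14}$$
For $f$ of mean zero, $\sum_j\|f_j\|_2^2\asymp\|f\|_2^2$ and $\sum_j4^{-j}\|f_j'\|_2^2\le C\|f\|_2^2$. By (14) with $m=2$, the $\psi_{jq}$ form a frame for these functions once $N_0=N_0(s)$ is large. Let $\widetilde\psi_{jq}$ be the canonical dual frame, and set
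$$\widehat F=1+\sum_{2^j\le n^{2/3}}\sum_q\widehat\beta_{jq}\,\mathbf 1_{\{|\widehat\beta_{jq}|>\lambda\}}\,\widetilde\psi_{jq}.$$
After the atoms are normalized, Condition 1 holds with $a=4$.

Write $\beta_{jq}=\langle F,\psi_{jq}\rangle$. Since $\|\psi_{jq}\|_2\le C$ and $\|\psi_{jq}\|_\infty\le Cn^{1/3}$ on the levels used, Bernstein's inequality gives $\mathbb P(|\widehat\beta_{jq}-\beta_{jq}|>\lambda/2)\le n^{-4}$. As above, using the upper bound of the dual frame,
$$\mathcal R(F)\le C\sum_{2^j\le n^{2/3}}\sum_q\min(\beta_{jq}^2,\lambda^2)+C\sum_{2^j>n^{2/3}}\sum_q\beta_{jq}^2+\frac1n.$$

By embedding we may assume $m\le2$. From (6), we have $\|F_j\|_m+2^{-j}\|F_j'\|_m\le C2^{-jr}$. So (14) gives $\sum_q|\beta_{jq}|^m\le C2^{-jm\bar r}$, where $\bar r=r+1/2-1/m$. The first sum is therefore at most
$$C\sum_j\min(2^j\lambda^2,\lambda^{2-m}2^{-jm\bar r})\le C\lambda^{4r/(2r+1)}.$$
The second is at most $Cn^{-4\bar r/3}\le Cn^{-2r/(2r+1)}$, because $\bar r\ge\max(1/2,r-1/2)$. ∎

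## 5 Auxiliary results

### 5.1 Inequalities for localized atoms and truncated needlets

**Lemma 1.** *For each atom allowed in Theorem 1 there is an index $p$ such that, for large $n$ and $|\omega|\le\Omega$,*
$$|z(\omega)_b|\le C|\omega|(1+|b-p|)^{-M}.$$

*Proof.* Let $I_p$ contain the centre of the atom, and let $d_b$ be the distance from the centre to $I_b$. It suffices to prove the bound $C|\omega|(1+Dd_b)^{-M}$. The vanishing moments of $g$ and Taylor's formula give, for smooth $f$,
$$|\langle f,g_b\rangle|\le CD^{-M-1/2}\sup_{I_b}|f^{(M)}|.\tag{15}$$

*Localized atoms.* If $\delta D<1$, then (2) gives
$$|z_b|\le|\omega|\,\|\psi\|_{L^2(I_b)}\le C|\omega|(1+d_b/\delta)^{-M},$$
which is enough. Let $\delta D\ge1$. Since $|\omega|/\sqrt{n\delta}\le C\Omega h\le1$, the chain rule and (2) yield
$$\sup_{I_b}|\phi_\omega^{(M)}|\le C|\omega|\delta^{-M-1/2}(1+d_b/\delta)^{-M}.$$
By (15), $|z_b|\le C|\omega|(\delta D+Dd_b)^{-M}$, which is again enough.

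*Truncated needlets with $K\delta\ge\log n$.* If $\delta>1$, the argument of Section 2.1 shows that the atom is localized. If $\delta\le1$, truncation changes the $l$-th derivative of (3) by at most $C\delta^{-l-1}e^{-(\log n)^2/2}$. Since $\delta\ge1/n$, the atom is again localized.

*Truncated needlets with $K\delta<\log n$.* Put the centre at $0$. As $|z_b|\le|\omega|$, we may assume $d_b\ge1/D$. Let $\Lambda$ denote quantities bounded by a fixed power of $\log n$, and recall that $D/K\le n^{-1/a}$.

We have $\psi(\theta)=\sum_{|k|\le K}c_k\zeta^k$, where $\zeta=e^{\mathrm i\theta}$ and $c_k$ is a constant multiple of $(k/K)^{2s}e^{-\delta^2k^2}$. Define $c_k$ by this formula for all $k$. For $|k|\le 2K$, its differences of any fixed order $l$ are at most $\Lambda K^{-l-1/2}$. Apply the identity
$$(\zeta-1)\sum_{|k|\le K}c_k\zeta^k=c_{K+1}\zeta^{K+1}-c_{-K}\zeta^{-K}-\zeta\sum_{|k|\le K}(c_{k+1}-c_k)\zeta^k$$
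a fixed number $J\ge2$ of times, and take real parts. For $1/D\le|\theta|\le\pi$, this gives
$$\psi(\theta)=\operatorname{Re}\bigl(A(\theta)e^{\mathrm iK\theta}\bigr)+O\bigl(\Lambda\sqrt K(D/K)^J\bigr),\qquad |A^{(l)}(\theta)|\le\Lambda K^{-1/2}|\theta|^{-1-l}.$$
Choose $J$ so large that the remainder is at most $n^{-M}$. Up to an error $|\omega|n^{-M}$, the function $\phi_\omega(\theta)$ then equals $\Phi(\theta,K\theta)$, where
$$\Phi(\theta,y)=\sqrt n\Bigl(\exp\bigl(\mathrm i\omega\operatorname{Re}(A(\theta)e^{\mathrm iy})/\sqrt n\bigr)-1\Bigr)=\sum_{\nu\in\mathbb Z}\Phi_\nu(\theta)e^{\mathrm i\nu y}.$$
By the chain rule, $|\Phi_\nu^{(l)}(\theta)|\le|\omega|\Lambda K^{-1/2}|\theta|^{-1-l}$, uniformly in $\nu$.

By (15), the term $\nu=0$ contributes at most $|\omega|\Lambda\sqrt{D/K}\,(Dd_b)^{-M-1}$ to $z_b$. For $\nu\ne0$, integrating by parts $J$ times bounds the contribution by $|\omega|\Lambda(D/(|\nu|K))^J$, and these terms sum to at most $C|\omega|n^{-M}$. Since $\Lambda\sqrt{D/K}\le1$ and $D\le n$, the claim follows. ∎

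### 5.2 Ancillary results related to Theorems 1 and 2

**Lemma 2.** *Under Conditions 1 and 2 and hypothesis (7), for large $n$ there is a map $H$ of the form (9) such that (10)–(12) hold.*

*Proof. Step 1: characteristic functions.* Fix an atom, and let $X$ have density $F\ge1/2$. The range of $\psi/\sqrt n$ contains an interval of length $h$, and its Lipschitz constant is at most $hn^{1-1/a}$. So the law of $\psi(X)/\sqrt n$ dominates $p_0$ times the uniform law on that interval, where $p_0=n^{-1+1/a}/(4\pi)$.

Its characteristic function $\chi_F$ therefore satisfies $|\chi_F(\omega)|\le1-cp_0$ for $|\omega|h\ge1$. For $|\omega|h\le1$ and an independent copy $X'$ of $X$,
$$1-|\chi_F(\omega)|^2=\mathbb E\Bigl[1-\cos\frac{\omega(\psi(X)-\psi(X'))}{\sqrt n}\Bigr]\ge\frac{c\,\omega^2}{n}.$$
Consequently, for all real $\omega$,
$$|\chi_F(\omega)|^n\le\exp\bigl(-c\min(\omega^2,n^{1/a})\bigr).\tag{16}$$
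This gives (12) for $k\le n/2$. For $k>n/2$, use $\Omega^2\le k$.

*Step 2: smoothing the rules.* Put $Y_q=\sqrt n\,\widehat\beta_q$. Define
$$U_q(y)=\sqrt n\,(\langle G_q(y/\sqrt n),g_b\rangle)_b\qquad(|y|\le nh_q),$$
and $U_q(y)=0$ otherwise. Then $\sum_q\sup|U_q|\le n^{a+1/2}$. Let
$$e_q(\omega)=\frac1{2\pi}\int U_q(y)e^{-\mathrm i\omega y}dy,\qquad \widetilde U_q(y)=\int_{-\Omega}^\Omega e_q(\omega)e^{\mathrm i\omega y}d\omega.$$
We have $|e_q|\le n\sup|U_q|$, which gives the bound in (9).

Let $n/2\le n'\le n$ and $Y_q'=n^{-1/2}\sum_{i\le n'}\psi_q(X_i)$. We claim that, under any density $F\ge1/2$,
$$\sum_q\sup_y\bigl|\mathbb E(U_q-\widetilde U_q)(y+Y_q')\bigr|\le e^{-c\Omega^2}.\tag{17}$$
Decompose the law of each summand of $Y_q'$ into its uniform component and the rest. Write the law of $Y_q'$ as $\nu_0+\nu_1$, where $\nu_0$ collects the terms with fewer than two uniform factors. The mass of $\nu_0$ is at most $e^{-cn^{1/a}}$.

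Put $\widehat\nu_1(\omega)=\int e^{\mathrm i\omega y}d\nu_1(y)$. By (16) and the presence of two uniform factors,
$$|\widehat\nu_1(\omega)|\le\min\bigl(2e^{-c\Omega^2},\,4(h_q\omega)^{-2}\bigr)\qquad(|\omega|\ge\Omega).$$
By (8), it follows that $\int_{|\omega|>\Omega}|\widehat\nu_1|\le e^{-c\Omega^2}$, with a smaller $c$. By Fourier inversion, the contribution of $\nu_1$ to the expectation in (17) is $\int_{|\omega|>\Omega}e_q(\omega)e^{\mathrm i\omega y}\widehat\nu_1(\omega)\,d\omega$. That of $\nu_0$ is at most $n^2\sup|U_q|\,e^{-cn^{1/a}}$. Summing over $q$ proves (17), since $e^{-c\Omega^2}$ absorbs every fixed power of $n$.

*Step 3: the mean.* Let $U=\sum_qU_q(Y_q)=\sqrt n(\langle\widehat F,g_b\rangle)_b$ and $\widetilde U=\sum_q\widetilde U_q(Y_q)$. Writing $\mathbb E_1$ for expectation under the uniform density, put
$$H_0(\xi)=\mathbb E_1\Bigl[U\prod_iF_\xi(X_i)\Bigr],\qquad H(\xi)=\mathbb E_1\Bigl[\widetilde U\prod_iF_\xi(X_i)\Bigr].$$
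By independence, $H$ is given by (9). For $\xi\in\Xi$, Jensen's and Bessel's inequalities give $|H_0(\xi)-\xi|^2\le n\mathcal R(F_\xi)$. Together with (7) and (17), this proves (10).

*Step 4: derivatives at the origin.* For a symmetric $k$-tensor $\Theta$, we have $\nabla^kH_0(0)[\Theta]=\mathbb E_1[UW_\Theta]$, where
$$W_\Theta=n^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}\ \sum_{\mathbf b}\Theta_{\mathbf b}\prod_{l=1}^kg_{b_l}(X_{i_l}).$$
The $g_b$ are centred and orthonormal, so $\mathbb E_1W_\Theta^2\le k!\,|\Theta|^2$. Apply the Cauchy–Schwarz inequality to each coordinate of $U$. With Condition 2, this gives
$$|\nabla^kH_0(0)|^2\le k!\,\mathbb E_1|U|^2\le k!\,n\mathcal R(1)\le k!\,Dn^{-\gamma/2}.$$

Let $k\le\Omega$. By symmetry,
$$|\partial_{b_1}\cdots\partial_{b_k}(H-H_0)(0)|\le n^{k/2}\Bigl|\mathbb E_1\Bigl[(\widetilde U-U)\prod_{l=1}^kg_{b_l}(X_l)\Bigr]\Bigr|.$$
Condition on $X_1,\dots,X_k$ and use (17). We obtain $|\nabla^k(H-H_0)(0)|\le(nD)^{k/2}e^{-c\Omega^2}\le1/n$, and (11) follows.

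For $k>\Omega$, (12) and (13) give $|\nabla^kH(0)|\le n^{a+2}(Ck)^{k/2}\le n^{-1}(4Ck)^{k/2}$, and (11) follows again. ∎

**Lemma 3.** *In the setting of Lemma 2, let $Q=\lceil3a(a+3)\rceil$. There is a real polynomial map $P=\sum_{q=1}^NP_q$ on $\mathbb R^D$, with each $P_q$ depending on at most $Q$ linear forms, which satisfies (11) and*
$$\mathbb E|P(\xi)-\xi|^2\le vD/4\qquad\text{for }\xi\sim N(0,vI)\text{ and for }\xi\sim N(0,2vI).\tag{18}$$

*Proof.* Let $\Pi_q$ be the orthogonal projection onto the span of the real vectors $(\langle\psi_q^l,g_b\rangle)_b$, $1\le l\le Q$. Taylor's formula for the exponential and (8) give
$$|z_q-\Pi_qz_q|\le|\omega|(\Omega h_q)^Q\le|\omega|n^{-a-3}.$$
Define $P$ by (9), with $\Pi_qz_q$ in place of $z_q$. By (12) and (13), $|\nabla^k(P-H)(0)|\le kn^{-1}(Ck)^{k/2}$. So $P$ satisfies (11), with a larger $C$.

Now drop the index $q$. Let $z'$ lie on the segment from $z$ to $\Pi z$, and put $W=\chi+z'\cdot\xi/n$. We have $|\operatorname{Re}z|\le\omega^2h/2$ and $|\operatorname{Im}\chi|\le|\omega|h$. Since $z'$ is the image of $z$ under a real contraction, $|z'|\le\Omega$ and $|\operatorname{Re}(\bar\chi z')|\le2\Omega^2h$. Expanding $|W|^2$ gives
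$$\max(1,|W|)^{4n}\le\exp\bigl(4|\operatorname{Re}(\bar\chi z')\cdot\xi|+2|z'\cdot\xi|^2/n\bigr).$$
By (8), the right side has bounded expectation under either Gaussian law.

Minkowski's inequality now gives $\|H(\xi)\|_{L^4}\le Cn^{a+2}$. Integrating the derivative of $W^n$ along the segment and using Hölder's inequality, we also get
$$\|H(\xi)-P(\xi)\|_{L^2}\le Cn^{a+2}\sqrt v\,\Omega n^{-a-3}\le1.$$
Since $\mathbb P(\xi\notin\Xi)=O(n^{-l})$ for every $l$, the $L^4$ bound gives $\|(H(\xi)-\xi)\mathbf 1_{\{\xi\notin\Xi\}}\|_{L^2}\le1$. With (10), we conclude that $\|P(\xi)-\xi\|_{L^2}\le\frac14\sqrt{vD}+3$. This implies (18) for large $n$. ∎

The next lemma is the core of Theorem 2. It assumes no bound on the individual summands.

**Lemma 4.** *Let $P=\sum_{q=1}^NP_q$, where each $P_q:\mathbb R^D\to\mathbb R^D$ is a polynomial map depending on at most $Q\ge1$ linear forms. Let $v\ge1$ and $0<\epsilon<1$. Suppose that (18) holds, and that*
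$$|\nabla^kP(0)|\le\epsilon\sqrt D\,(Ak)^{k/2}\qquad(k\ge1).$$
*Then $N\ge cD\epsilon^{-c/v}$, where $c=c(A,Q)>0$.*

*Proof.* Let $Z\sim N(0,I)$ and
$$\mu(\tau)=D^{-1}\,\mathbb E(\operatorname{div}P)(\sqrt\tau Z).$$
This is a polynomial in $\tau$, and so extends to $\mathbb C$. For $\xi\sim N(0,vI)$, Gaussian integration by parts and (18) give
$$\mu(v)=\frac{\mathbb E[\xi\cdot P(\xi)]}{vD}\ge\frac12.$$
By the heat equation, $\mu^{(k)}(\tau)=2^{-k}D^{-1}\mathbb E(\Delta^k\operatorname{div}P)(\sqrt\tau Z)$ for $\tau\ge0$.

Write $P^{(b)}$ for the coordinates of $P$. Arrange the numbers
$$\mathbb E\bigl(\partial_{b_1}\cdots\partial_{b_k}\,\partial_{b_0'}\cdots\partial_{b_k'}P^{(b_0)}\bigr)(\sqrt\tau Z)$$
in a square matrix with rows $(b_0,\dots,b_k)$ and columns $(b_0',\dots,b_k')$. Its trace is $\mathbb E(\Delta^k\operatorname{div}P)(\sqrt\tau Z)$.

Every row contributed by $P_q$ is a symmetric $(k+1)$-tensor over one fixed space of dimension at most $Q$. The matrix therefore has rank at most $N(k+2)^Q$. The modulus of a trace is at most the square root of the rank times the Hilbert–Schmidt norm. Hence
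$$|\mu^{(k)}(\tau)|\le\frac{\sqrt{N(k+2)^Q}}{2^kD}\,\bigl|\mathbb E(\nabla^{2k+1}P)(\sqrt\tau Z)\bigr|.\tag{19}$$

At $\tau=0$, (19) gives $|\mu^{(k)}(0)|/k!\le C^{k+1}\epsilon\sqrt{N/D}$. So, for some $c_0\in(0,1)$,
$$|\mu(\zeta)|\le C\epsilon\sqrt{N/D}\qquad(|\zeta|\le c_0).\tag{20}$$

At $\tau=2v$, (18) gives $\mathbb E|P(\sqrt\tau Z)|^2\le2\tau D$. Bessel's inequality for Hermite polynomials then yields
$$\tau^l\,|\mathbb E(\nabla^lP)(\sqrt\tau Z)|^2\le 2\tau D\,l!.$$
Since $(2k+1)!\le(2k+1)4^k(k!)^2$, (19) becomes
$$\frac{(2v)^k|\mu^{(k)}(2v)|}{k!}\le2(k+2)^Q\sqrt{N/D}.$$

Consider the circle $\zeta=v(1-e^{\mathrm i\varphi})$, $|\varphi|\le\pi$, which is centred at $v$ and passes through $0$. On it, $|\zeta-2v|=2v\cos(\varphi/2)$. Summing the Taylor series at $2v$ gives
$$|\mu(\zeta)|\le C\sqrt{N/D}\,\bigl(1-\cos(\varphi/2)\bigr)^{-Q-1}.$$
The logarithm of the last factor is integrable. On the arc $|\varphi|\le c_0/v$ we use (20) instead. Since $\log|\mu|$ is subharmonic,
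$$-\log2\le\log|\mu(v)|\le\frac12\log\frac ND+C-\frac{c_0}{\pi v}\log\frac1\epsilon.$$
Rearranging proves the lemma. ∎

### 5.3 An ancillary result related to Theorem 3

**Lemma 5.** *There is an absolute constant $C_*\ge e$ with the following property. For every odd $d$ there are $R\le C_*^d$ orthonormal bases $(\eta_{\ell1},\dots,\eta_{\ell d})$, $1\le\ell\le R$, of $\mathbb R^d$, and a continuous $T:\mathbb R\to\mathbb R$ with $|T(x)-x|\le C_*^d$, such that*
$$S(y)=\frac1R\sum_{\ell=1}^R\sum_{j=1}^dT(y\cdot\eta_{\ell j})\,\eta_{\ell j}$$
*vanishes for $|y|\le1$ and satisfies $|S(y)-y|\le3$ for all $y\in\mathbb R^d$.*

*Proof.* Write $d=2k+1$, and let $(x)_k$ denote the rising factorial. Take a smooth $\Gamma:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$, with $|\Gamma^{(l)}|\le(Cd)^l$ for $l\le k+1$. It is obtained by convolving an indicator with $k+1$ mollifiers of width $c/d$, as in [16, Section 1.4]. Define
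$$(\mathcal D\Gamma)(z)=\frac{z^{-1/2}}{(3/2)_k}\,\partial_z^k\bigl(z^{k+1/2}\Gamma(z)\bigr),\qquad f(x)=x\,(\mathcal D\Gamma)(x^2).$$
Then $f(x)=x$ for $|x|\le1$, and $f(x)=0$ for $|x|\ge2$. Leibniz's rule and $(3/2)_k\ge k!$ give $|f'|\le C^d$.

Let $\eta$ be uniform on the unit sphere of $\mathbb R^d$. We claim that
$$d\,\mathbb E[f(y\cdot\eta)\,\eta]=\Gamma(|y|^2)\,y.\tag{21}$$
With $z^l$ in place of $\Gamma$, this follows from
$$\mathcal Dz^l=\frac{(k+3/2)_l}{(3/2)_l}\,z^l,\qquad d\,\mathbb E[(y\cdot\eta)^{2l+1}\eta]=\frac{(3/2)_l}{(k+3/2)_l}\,|y|^{2l}y.$$
The operator $\mathcal D$ has order $k$ and polynomial coefficients. So (21) follows by polynomial approximation in $C^k[0,|y|^2]$. Its right side has norm at most $2$.

Put $T(x)=x-f(x)$. For any choice of bases, $S(y)=0$ when $|y|\le1$, and
$$y-S(y)=\frac1R\sum_{\ell,j}f(y\cdot\eta_{\ell j})\,\eta_{\ell j}.$$
It remains to make this average differ from (21) by at most $1$, uniformly in $y$.

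Choose the bases independently from Haar measure. For fixed $j$, the vectors $\eta_{1j},\dots,\eta_{Rj}$ are then independent and uniform. For a unit vector $y'$,
$$f(y\cdot\eta)\,(y'\cdot\eta)=\Bigl(\int_{-2}^2f'(x)\mathbf 1_{\{y\cdot\eta>x\}}dx\Bigr)\Bigl(-1+\int_{-1}^1\mathbf 1_{\{y'\cdot\eta>x\}}dx\Bigr).$$
This is a signed mixture, of total mass at most $C^d$, of indicators of intersections of at most two half-spaces. These sets form a class of VC dimension $O(d)$.

For a class of VC dimension $V$, the expected uniform deviation of the empirical measure of $R$ independent points is at most $C\sqrt{V/R}$ [19, Theorem 8.3.23]. Summing over $j$, we obtain
$$\mathbb E\sup_y\bigl|y-S(y)-\Gamma(|y|^2)y\bigr|\le C^d/\sqrt R.$$
Take $R=\lceil C^{2d}\rceil$, and choose a realization for which the supremum is at most $1$. ∎
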